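\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{\bf A Short Proof of the Value Guarantee for\\ Latent Utility Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Latent Utility Q-Learning (LUQ-Learning) estimates a dynamic treatment regime for patients whose unobserved preferences weight several outcomes. Its main guarantee, due to Zitovsky, Zou, Wilson and Kosorok, bounds the value lost by the estimated regime by the summed errors of the preference, outcome and stagewise value fits. We give a short proof. Removing treatments that the algorithm does not select leaves its fitted value unchanged. A single one-step inequality therefore shows that the fitted value is close both to the optimal value and to the true value of the estimated regime. The argument needs no hybrid regimes, no performance-difference identity and no change of measure between trajectory laws. It gives explicit constants, and it shows that the rate for the value gap holds without bounded outcome regressions.
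\end{abstract}

\section{Introduction}
\label{sec:intro}

Two patients with the same chronic illness may disagree about how much pain relief is worth a given side effect. A dynamic treatment regime (DTR) that respects this difference has to learn how outcomes respond to treatment and how each patient weights them. \citet{Butler2018} treated the weights as latent variables in a single-stage problem, and \citet{Zhong2026} give a tree-based method for several stages. The LUQ-Learning algorithm of \citet{Zitovsky2023} combines a latent preference model with backward Q-learning. Their Theorem~4.2 states that the value of the estimated regime approaches the optimum at least as fast as the fitted components converge. The proof uses three lemmas: a comparison along a chain of hybrid regimes, a maximal inequality, and an induction on the errors of the Q-functions. It ends with a four-term decomposition of the value gap.

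Passing from regression error to lost value is a familiar problem in reinforcement learning \citep{Murphy2005,Munos2007}. The shortest earlier route we know for $L^2$ errors is the telescoping argument of \citet[Theorem~2]{Xie2020}, whose finite-horizon form is Lemma~3.2 of \citet{Duan2021}. To use it here, one constructs the trajectory law of each regime and proves a telescoping identity under that law. One then converts the summands to Bellman residuals, by an equality for the estimated regime and an inequality for the optimal one. Finally, one derives a density-ratio bound from positivity in order to return to the law of the data. Closer to our argument is the supremum-norm analysis of discounted problems by \citet{Scherrer2012}. They compare the fitted value with the optimal value by contraction, and with the value of the greedy policy by a separate unrolling lemma.

We observe that one comparison is enough, and that it can be made under the law of the data. The fitted value is a maximum over treatments, so it is unchanged if we discard every treatment except the maximizer. After this deletion the only regime left is the estimated one, which is then optimal by default. Hence a bound on the distance from the fitted value to the optimal value, proved for arbitrary treatment sets, also bounds its distance to the value of the estimated regime. The triangle inequality finishes the argument.

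The ingredients are classical. Viewing a fixed policy as a control problem with one permitted action is a textbook device \citep[Chapter~1]{Bertsekas2012}. The triangle inequality through the fitted value appears in \citet{Scherrer2012}. For the full treatment sets, our one-step inequality is the usual error recursion, a form of which underlies the second and third supplementary lemmas of \citet{Zitovsky2023}. Our contribution is to show that this step, stated for restricted treatment sets, replaces the rest of the propagation argument. We prove everything that we use.

Sections~\ref{sec:setup} and~\ref{sec:assumptions} fix the model. Section~\ref{sec:method} recalls the algorithm and states the results, and Section~\ref{sec:discussion} discusses their scope. The complete proof is Section~\ref{sec:proofs} of the Supplementary Material.

\section{Notation and Setup}
\label{sec:setup}

There are $K<\infty$ decision points. At stage $k$ we record covariates $\bX_k$ and preference responses $\bW_k$, and then a treatment $A_k$ from a finite set. The histories are $\bH_1=(\bX_1,\bW_1)$ and $\bH_{k+1}=(\bH_k,A_k,\bX_{k+1},\bW_{k+1})$ for $k<K$. The feasible treatments at history $h$ form a nonempty set $\cA_k(h)$. The final outcome $\bY\in\mathbb R^d$ is integrable, the latent preference $\bE$ lies in the probability simplex, and the utility is $U=\bE^\top\bY$. A star marks a potential outcome, and $\bar a_k=(a_1,\dots,a_k)$.

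A regime $\pi$ is a sequence of measurable rules with $\pi_k(h)\in\cA_k(h)$. Its value is the expected utility when treatments follow $\pi$ and the other variables follow their conditional laws under the true distribution $P$. That is, $V^\pi_{K+1}=U$ and, for $k=K,\dots,1$,
\begin{equation}
\label{eq:value}
Q^\pi_k(h,a)=\E[V^\pi_{k+1}\mid \bH_k=h,A_k=a],
\qquad
V^\pi_k=Q^\pi_k(\bH_k,\pi_k(\bH_k)).
\end{equation}
This is the value defined and used in the Supplementary Material of \citet{Zitovsky2023}; see Remark~\ref{rem:causal}. We put $V_1(\pi)=\E[V_1^\pi]$. A regime is optimal if its $V_1^\pi$ is almost surely at least that of every other regime.

Estimators are computed from $n$ training trajectories. Expectations and the norms $\|Z\|_p=(\E|Z|^p)^{1/p}$ refer to a new trajectory from $P$, with all fitted functions held fixed, and $|\cdot|$ is the Euclidean norm. The fitted functions are taken to be integrable and, as in the source, the norms appearing in hypotheses are finite. Relations between random variables hold almost surely.

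\section{Assumptions}
\label{sec:assumptions}

We work under the conditions of \citet{Zitovsky2023}, with their labels.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(A1)] Consistency: the observed variables equal their potential versions under the treatments received. In particular, $\bY=\bY^*(\bar A_K)$.
\item[(A2)] SUTVA: each treatment has a single well-defined version.
\item[(A3)] Positivity: there is $c>0$ with $P(A_k=a\mid\bH_k=h)\ge c$ for all $k$, $h$ and $a\in\cA_k(h)$.
\item[(A4)] Sequential ignorability: for every treatment sequence, $\bX^*_{k+1}(\bar a_k)$ is independent of $A_k$ given $\bH_k$ when $k<K$, and $\bY^*(\bar a_K)$ is independent of $A_K$ given $\bH_K$.
\item[(A5)] Sequential preference independence: for every treatment sequence, $\bE$ is independent of $(\bX^*_{k+1}(\bar a_k),A_k)$ given $\bH_k$ when $k<K$, and of $(\bY^*(\bar a_K),A_K)$ given $\bH_K$.
\end{enumerate}
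We use (A3) only in the following form. For any measurable $g\ge0$,
\begin{equation}
\label{eq:pos}
\max_{a\in\cA_k(\bH_k)}g(\bH_k,a)\le c^{-1}\,\E[g(\bH_k,A_k)\mid\bH_k],
\end{equation}
because the conditional mean is a sum of nonnegative terms in which each feasible treatment has weight at least $c$. This inequality also shows that all the values considered in this paper are integrable and do not depend on the versions chosen for conditional means.

\section{Methodology and Theoretical Guarantees}
\label{sec:method}

\subsection{Latent Utility Q-Learning}

Let $e=\E[\bE\mid\bH_K]$ and $m=\E[\bY\mid\bH_K,A_K]$. LUQ-Learning estimates $m$ by a regression $\widehat m$. It estimates $e$ by the posterior mean $\widehat e$ under a fitted preference model, computed exactly or as a weighted average of Monte Carlo draws, so $\widehat e$ lies in the simplex. It then works backward from stage $K$:
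\[
\widehat Q_K=\widehat e^{\top}\widehat m,
\qquad
\widehat V_k=\max_{a\in\cA_k(\bH_k)}\widehat Q_k(\bH_k,a),
\qquad
\widehat Q_{k-1}=\widehat\E[\widehat V_k\mid\bH_{k-1},A_{k-1}]\quad(k\ge2),
\]
where $\widehat\E$ is any regression method. The output $\widehat\pi$ selects a maximizer of $\widehat Q_k(h,\cdot)$ at each stage. With the convention $\widehat V_{K+1}=U$, the error of the stage-$k$ fit is
\[
\delta_k=\widehat Q_k(\bH_k,A_k)-\E[\widehat V_{k+1}\mid\bH_k,A_k],
\qquad 1\le k\le K.
\]

\subsection{Treatment Menus and the Value Gap}

A \emph{menu} $\cB$ assigns a nonempty set $\cB_k(h)\subseteq\cA_k(h)$, measurably in $h$, to each stage and history. Its value is defined by $V^\cB_{K+1}=U$ and
\begin{equation}
\label{eq:menu}
Q^\cB_k(h,a)=\E[V^\cB_{k+1}\mid\bH_k=h,A_k=a],
\qquad
V^\cB_k=\max_{a\in\cB_k(\bH_k)}Q^\cB_k(\bH_k,a).
\end{equation}
A regime is a menu of singletons, for which \eqref{eq:menu} is \eqref{eq:value}. At the other extreme, the full menu $\cA$ gives the optimal value, by the usual principle of dynamic programming.

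\begin{proposition}
\label{prop:opt}
Let $\pi^{opt}_k(h)$ maximize $Q_k^\cA(h,\cdot)$ over $\cA_k(h)$, with ties broken in a fixed order. Then $V_k^\pi\le V_k^\cA=V_k^{\pi^{opt}}$ for every regime $\pi$ and every $k$.
\end{proposition}

Thus $\pi^{opt}$ is optimal, and all optimal regimes share its first-stage value. We write $G_k=V_k^{\pi^{opt}}-V_k^{\widehat\pi}\ge0$ for the value gap at stage $k$.

\begin{theorem}
\label{thm:main}
Let (A1)--(A5) hold with $K$ fixed. For every training sample, every $k$ and every $1\le p<\infty$,
\begin{equation}
\label{eq:bound}
\|G_k\|_p\le 2\sum_{j=k}^K c^{-(j-k+1)/p}\,\|\delta_j\|_p .
\end{equation}
Suppose further that, for deterministic nonnegative sequences $r_{E,n}$, $r_{Y,n}$ and $r_{V,k,n}$,
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(V1)] $\|\widehat e-e\|_2=O_p(r_{E,n})$;
\item[(V2)] $\|\widehat m\|_\infty<\infty$ and $\|\widehat m-m\|_2=O_p(r_{Y,n})$;
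\item[(V3)] $\|\delta_{k-1}\|_2=O_p(r_{V,k,n})$ for $k=2,\dots,K$.
\end{enumerate}
Put $r_n=r_{E,n}+r_{Y,n}+\sum_{k=2}^K r_{V,k,n}$. Then the following hold.
\begin{enumerate}
\item[(i)] $\|G_k\|_1=O_p(r_n)$ for every $k$. In particular,
\[
V_1(\pi^{opt})-V_1(\widehat\pi)=O_p(r_n),
\]
and the gap $G_1$ at the baseline history of a new patient is also $O_p(r_n)$. Both tend to zero in probability if $r_n\to0$.
\item[(ii)] If $\|\widehat m\|_\infty=O_p(1)$, or if $m$ is bounded, then $\|G_k\|_2=O_p(r_n)$ for every $k$.
\end{enumerate}
\end{theorem}

Conditions (V1)--(V3) are those of Theorem~4.2 in \citet{Zitovsky2023}. Part~(i) gives the conclusion of that theorem, whether or not the value is averaged over the baseline history. Their proof reads the bound in (V2) as uniform in $n$ and controls the gap in $L^2$ at every stage. Part~(ii) gives this stronger conclusion under the same reading.

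Three remarks describe the scope of the theorem. They play no part in its proof, and the supporting details are in Section~\ref{sec:examples}.

\begin{remark}[Unbounded Outcomes]
\label{rem:unbounded}
Part~(i) uses $\|\widehat m\|_\infty<\infty$ only to deduce $\|m\|_2<\infty$, so the latter condition may replace it. In part~(ii), finiteness of $\|\widehat m\|_\infty$ for each $n$ would not suffice.
\end{remark}

\begin{remark}[Size of the Constants]
\label{rem:sharp}
No coefficient in the bound \eqref{eq:bound} for $G_1$ can be reduced by more than a factor of two.
\end{remark}

\begin{remark}[Counterfactual Interpretation]
\label{rem:causal}
Suppose that, given $\bH_k$, each $A_k$ is independent of $\bE$ and all potential variables jointly, as in a sequentially randomized trial. Then $V_1^\pi=\E[\bE^\top\bY^*(\pi)\mid\bH_1]$. The one-step conditions (A4) and (A5) alone do not imply this identity. Under them the theorem holds for the value \eqref{eq:value}, but can fail for the counterfactual mean.
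\end{remark}

\section{Discussion}
\label{sec:discussion}

Two features of the problem make the proof short. First, the algorithm regresses the value of the same rule that it later deploys, so one set of errors $\delta_k$ serves both the full menu and the singleton menu. Second, all $K$ errors are measured under one law on complete trajectories. Conditional expectation from one stage to the previous one is therefore a contraction in the norms of the hypotheses, and the only cost at each stage is the factor $c^{-1/p}$ for maximizing over treatments.

The telescoping method remains useful outside this setting. It retains the signs of the residuals, and it allows coverage conditions weaker than (A3) \citep{Xie2020,Duan2021}. Neither refinement is needed for the LUQ-Learning guarantee. Since the latent preference enters our proof only through $\delta_K$, the bound \eqref{eq:bound} also applies to any integrable utility that is nonlinear in $\bE$ and $\bY$. For such utilities, only the error of the last-stage fit would need a new analysis.

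\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Proof of Theoretical Results}
\label{sec:proofs}

\begin{proof}[\bf Proof of Proposition~\ref{prop:opt}]
All values equal $U$ at stage $K+1$. If $V^\pi_{k+1}\le V^\cA_{k+1}$, then $Q_k^\pi\le Q_k^\cA$, and so $V_k^\pi\le V_k^\cA$. For $\pi=\pi^{opt}$, each of these inequalities is an equality.
\end{proof}

The theorem rests on the following one-step inequality.

\begin{lemma}
\label{lem:step}
Let $\cB$ be a menu with $\widehat\pi_k(h)\in\cB_k(h)$ for all $k$ and $h$. Then, for $1\le k\le K$ and $1\le p<\infty$,
\[
\|\widehat V_k-V_k^\cB\|_p\le c^{-1/p}\bigl(\|\delta_k\|_p+\|\widehat V_{k+1}-V^\cB_{k+1}\|_p\bigr).
\]
\end{lemma}

\begin{proof}
Since the menu contains $\widehat\pi$, the values $\widehat V_k$ and $V_k^\cB$ are the maxima of $\widehat Q_k$ and $Q_k^\cB$ over the same set $\cB_k(\bH_k)$. With $f=\widehat Q_k-Q_k^\cB$, inequality \eqref{eq:pos} therefore gives
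\[
|\widehat V_k-V_k^\cB|^p
\le\max_{a\in\cB_k(\bH_k)}|f(\bH_k,a)|^p
\le c^{-1}\,\E\bigl[\,|f(\bH_k,A_k)|^p\bigm|\bH_k\bigr].
\]
Taking expectations, $\|\widehat V_k-V_k^\cB\|_p\le c^{-1/p}\|f(\bH_k,A_k)\|_p$. By definition,
\[
f(\bH_k,A_k)=\delta_k+\E[\widehat V_{k+1}-V^\cB_{k+1}\mid\bH_k,A_k],
\]
and conditional expectation does not increase the $L^p$ norm.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Iterating Lemma~\ref{lem:step} from $\widehat V_{K+1}=V^\cB_{K+1}=U$ gives
\[
\|\widehat V_k-V_k^\cB\|_p\le\sum_{j=k}^K c^{-(j-k+1)/p}\|\delta_j\|_p .
\]
Apply this to the full menu, whose value is $V_k^{\pi^{opt}}$, and to the menu $\cB_k(h)=\{\widehat\pi_k(h)\}$, whose value is $V_k^{\widehat\pi}$. The triangle inequality yields \eqref{eq:bound}.

For $j<K$, condition (V3) gives $\|\delta_j\|_1\le\|\delta_j\|_2=O_p(r_n)$, so only $\delta_K$ remains. For each treatment sequence $\bar a$, (A5) gives $\E[\bE\mid\bH_K,A_K,\bY^*(\bar a)]=e$. The event $\{\bar A_K=\bar a\}$ is determined by $(\bH_K,A_K)$, and on it $\bY=\bY^*(\bar a)$ by (A1). The tower property, applied on each of these finitely many events, gives $\E[U\mid\bH_K,A_K]=e^\top m$. Hence
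\[
\delta_K=\widehat e^{\top}(\widehat m-m)+(\widehat e-e)^\top m
=e^\top(\widehat m-m)+(\widehat e-e)^\top\widehat m .
\]
Points of the simplex have norm at most one, so
\begin{equation}
\label{eq:terminal}
|\delta_K|\le|\widehat m-m|+|\widehat e-e|\,\min(|m|,|\widehat m|).
\end{equation}

Under either condition in (ii), \eqref{eq:terminal} with (V1) and (V2) gives $\|\delta_K\|_2=O_p(r_n)$. Then \eqref{eq:bound} with $p=2$ proves (ii).

For (i), the constant $\|m\|_2\le\|\widehat m\|_\infty+\|\widehat m-m\|_2$ is finite by (V2). By \eqref{eq:terminal} and the Cauchy--Schwarz inequality,
\[
\|\delta_K\|_1\le\|\widehat m-m\|_2+\|\widehat e-e\|_2\,\|m\|_2=O_p(r_n).
\]
Then \eqref{eq:bound} with $p=1$ gives $\|G_k\|_1=O_p(r_n)$. Finally, $V_1(\pi^{opt})-V_1(\widehat\pi)=\|G_1\|_1$, and $G_1=O_p(r_n)$ follows from Markov's inequality applied conditionally on the fits.
\end{proof}

\section{Details for the Remarks}
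\label{sec:examples}

In the examples below, treatments take values in $\{0,1\}$, and any variable not mentioned is constant.

\medskip\noindent
\textbf{Remark~\ref{rem:unbounded}.}
Take $K=1$, with $\bH_1=H$ uniform on $(0,1)$ and $A_1$ an independent fair coin. Let $\bE=(1,0)$ and $\bY=A_1H^{-1/4}(1,-1)$. Set $\widehat m=A_1\min(H^{-1/4},n)(1,-1)$. Set $\widehat e=(0,1)$ when $H<1/n$, and $\widehat e=(1,0)$ otherwise. Then (V1) and (V2) hold with $r_{E,n}=n^{-1/2}$ and $r_{Y,n}=n^{-1}$. However, $G_1=H^{-1/4}I(H<1/n)$, so $\|G_1\|_2=\sqrt2\,n^{-1/4}$.

\medskip\noindent
\textbf{Remark~\ref{rem:sharp}.}
Fix $j$. Let the treatments be independent with $P(A_k=1)=c\le1/2$, and let $U=A_1\cdots A_j$. Take $\widehat Q_k=U$ for $k>j$ and $\widehat Q_k=0$ for $k\le j$, and break ties in favor of treatment $0$. The only nonzero error is $\delta_j=-U$, and $G_1=1=c^{-j/p}\|\delta_j\|_p$.

\medskip\noindent
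\textbf{Remark~\ref{rem:causal}.}
The identity is the g-formula of \citet{Robins1986}, and we recall its proof for integrable potential outcomes. Let $U_k$ be the utility obtained by keeping the observed treatments before stage $k$ and following $\pi$ from then on. Thus $U_1=\bE^\top\bY^*(\pi)$ and $U_{K+1}=U$. The variable $U_k$ is a function of $\bH_k$, $\bE$ and the potential variables, and by consistency it equals $U_{k+1}$ when $A_k=\pi_k(\bH_k)$. Joint independence therefore gives
\[
\E[U_k\mid\bH_k]=\E[U_{k+1}\mid\bH_k,A_k=\pi_k(\bH_k)].
\]
By \eqref{eq:value} and backward induction, $\E[U_k\mid\bH_k]=V_k^\pi$ for all $k\le K$.

To see that (A1)--(A5) alone are insufficient, take $K=2$. Let $Z$ and $A_2$ be independent fair coins, let $A_1=Z$, and let every coordinate of $\bY^*(a_1,a_2)$ equal $2Z-a_1$. All five assumptions hold, and $U=A_1$. A regime that starts with $a_1$ has value $a_1$ in the sense of \eqref{eq:value}, but counterfactual mean $1-a_1$. Even with exact fits the algorithm selects $a_1=1$, which minimizes the counterfactual mean.

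\end{document}
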